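\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{DiRe Committees in Single-Crossing Elections:\\ A Polynomial Shortfall in Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diverse and representative (DiRe) committee must contain a prescribed number of candidates from the winning committee of each voter population. Finding one is NP-hard even when each population is cohesive, meaning that its voters share one ranking. Relia asked whether structure across the populations helps. For cohesive populations and no diversity constraints, the problem is in P under single-peaked preferences. Under single-crossing preferences, we show that it is NP-hard to meet the constraints even up to any constant number of seats.

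Using a recent lower bound on halving pseudolines, we show that the loss in this setting is polynomial in the committee size $k$. There are instances in which a lottery meets all constraints in expectation, but every committee leaves some population more than $k^{1/57}$ seats short. Even when a DiRe committee exists, no polynomial-time algorithm guarantees a shortfall of at most $k^{1/200}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Conversely, on feasible cohesive single-crossing instances with a bounded number of candidate groups, we attain shortfall $O(k^{1/8}\sqrt{\log k})$ in polynomial time while satisfying all diversity constraints.
\end{abstract}

\section{Introduction}

A committee often answers to several constituencies, such as the states of a federation or the departments of a university. The DiRe model of Relia~\cite{relia} expresses this through lower bounds. Each voter population elects its own committee of size $k$, and the final committee must include a given number of its members. Further lower bounds protect groups of candidates.

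Deciding whether the bounds can be met is NP-hard, even without candidate groups and even if each population votes unanimously~\cite[Theorem 5]{relia}. That paper closes by asking whether structured preferences \emph{across} such populations make the model tractable. The natural structures to try are single-peakedness, which orders the candidates along a spectrum, and single-crossingness, which orders the voters. A small example shows that they behave differently.

\begin{example}
Let $k=2$, and let three unanimous populations have the rankings
\[
c_1\succ c_2\succ c_3,\qquad c_1\succ c_3\succ c_2,\qquad c_3\succ c_2\succ c_1 .
\]
Each pair changes order once, so the election is single-crossing. The winning committees are $\{c_1,c_2\}$, $\{c_1,c_3\}$ and $\{c_2,c_3\}$. They are not intervals of a common axis, as they would be under single-peaked preferences. Giving every population one representative takes $3/2$ seats if seats are divisible, and two seats otherwise.
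\end{example}

It is not obvious that such losses can accumulate. The model has no upper bounds, so an algorithm can cover its rounding errors by moving seats to widely liked candidates. This fails only when the candidates in question are equally popular under some weighting of the populations. Geometrically, they then lie on one level of an arrangement of pseudolines. Both our lower and our upper bounds come from this connection.

{\bf Contributions.} We study the \emph{shortfall}, the largest number of seats by which a population's constraint is missed. The following results concern cohesive populations with single-crossing preferences.
\begin{itemize}
\item We construct instances without diversity constraints that are fractionally feasible, but in which every committee has shortfall above $k^{1/57}$ (Theorem~\ref{thm:gap}).
\item On feasible instances without diversity constraints, every constant shortfall is NP-hard to attain. Shortfall $k^{1/200}$ cannot be attained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:hard}).
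\item On feasible instances with a bounded number of candidate groups, shortfall $O(k^{1/8}\sqrt{\log k})$ can be attained in polynomial time (Theorem~\ref{thm:alg}). The algorithm gives no guarantee on the committee's score.
\end{itemize}
The two polynomial lower bounds use the main theorem of the recent preprint~\cite{halving}. The NP-hardness result and the algorithm do not.

\section{Related Work}

\paragraph{Constrained Multiwinner Elections.} Bredereck et al.~\cite{bredereck} and Celis et al.~\cite{celis} study diversity constraints. The latter give a randomized rounding algorithm whose violations are of square-root order. Relia~\cite{relia,relia2} adds representation constraints and proves hardness results, which place no restriction on preferences across populations.

\paragraph{Structured Preferences.} See~\cite{survey} for a survey. The Chamberlin--Courant rule is tractable on single-crossing elections, while the Monroe rule remains hard~\cite{skowron}. Peters~\cite{peters} uses total unimodularity for single-peaked elections, and our tractable case is a direct application of his idea. Avramidis et al.~\cite{avramidis} round fractional committees while respecting quotas on all intervals of an axis.

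\paragraph{Discrepancy.} The two-sided discrepancy of halfplanes on $n$ points is $\Theta(n^{1/4})$ in the worst case~\cite{alexander,matousek}. Hence a rounding that controls all prefixes of single-crossing rankings from both sides cannot beat the exponent $1/4$. Charikar et al.~\cite{cnn} prove tight hardness for two-sided discrepancy, including for systems of bounded shatter function. Their systems are not required to be single-crossing. For general matrices, one-sided lower bounds can be derived from two-sided ones (see~\cite{onesided}). The natural way to do this is to add the complement of every set, which destroys the single-crossing property.

\paragraph{Levels in Arrangements.} A level of $r$ lines has $O(r^{4/3})$ vertices~\cite{dey}, and the same holds for pseudolines~\cite{tt,ss}. The lower bound $r\exp(\Omega(\sqrt{\log r}))$~\cite{toth} was recently raised to $\Omega(r^{1.2702})$ for pseudolines~\cite{halving}. Cembrano et al.~\cite{cembrano} relate levels to a different problem in social choice, the number of outcomes of divisor methods.

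\paragraph{Techniques.} We use the determinant bound~\cite{lsv}, the trace method~\cite{cl}, and an argument in the style of Doerr~\cite{doerr} that passes between rounding weights. Replacing lines by bundles is standard in lower bounds for levels~\cite{toth}, and our bundles are Elekes's grids~\cite{elekes}. The algorithm combines pipage rounding~\cite{pipage} with iterative reweighting~\cite{cw}. To our knowledge, neither the hardness of DiRe committees for cohesive single-crossing populations nor the link between their shortfall and levels appears in earlier work.

\section{Preliminaries and Notation}

\paragraph{DiRe Committees.} We follow the notation of~\cite{relia}. The set $C$ of $m$ candidates is divided into groups $G\in\mathcal G$ by $\mu$ attributes. The voters are divided into populations $P\in\mathcal P$ by $\pi$ attributes. Each population comes with a winning committee $W_P$ of size $k$. Given integer bounds $l^D_G,l^R_P\in[k]$, a \emph{DiRe committee} is a set $W$ of $k$ candidates with $|W\cap G|\ge l^D_G$ and $|W\cap W_P|\ge l^R_P$ for all $G$ and $P$. For a vector $x$ we write $x(S)=\sum_{c\in S}x_c$.

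\paragraph{Preferences.} A \emph{prefix} of a ranking is the set of its top $j$ elements for some $j\ge0$. Rankings are \emph{single-peaked} if all their prefixes are intervals of a common order of $C$. A sequence of rankings is \emph{single-crossing} if every pair changes order at most once along it. An election is single-crossing if its voters can be ordered in this way.

\paragraph{Allowable Sequences.} An \emph{allowable sequence} leads from a ranking to its reverse by swaps of adjacent elements, and it swaps each pair exactly once. It is the same as a left-to-right sweep of a simple pseudoline arrangement. A swap of positions $j$ and $j+1$ has \emph{level} $j$. Every single-crossing sequence of rankings extends to an allowable sequence: use bubble sort from each ranking to the next, and finally to the reverse of the first.

Let $h(2u)$ be the largest number of level-$u$ swaps in an allowable sequence on $2u$ elements. A regular $(2u-1)$-gon with its center has $2u-1$ halving lines, so $2u-1\le h(2u)\le 2u^2$.

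Two swaps on four distinct elements form a \emph{diamond} if, at the time of each swap, its two elements are ranked between the two elements of the other. We use two results from the literature.

\begin{theorem}[\cite{halving}]\label{thm:halving}
$h(2u)=\Omega(u^{\gamma})$, where $\gamma=\log 26/\log 13>1.27$.
\end{theorem}

\begin{theorem}[\cite{tt,ss}]\label{thm:diamond}
In an allowable sequence on $r$ elements, a set of swaps without a diamond has size at most $3r$.
\end{theorem}

\section{Cohesive DiRe Model}

\begin{definition}
An instance is \textbf{cohesive} if the voters of each population $P$ share one ranking and $W_P$ consists of its top $k$ candidates, as it does under the $k$-Borda rule.
\end{definition}

\begin{definition}
The \textbf{shortfall} of $W\subseteq C$ is $\max_{P}\max(0,\,l^R_P-|W\cap W_P|)$. A \textbf{fractional DiRe committee} is a vector $x\in[0,1]^C$ with $x(C)=k$, $x(G)\ge l^D_G$ and $x(W_P)\ge l^R_P$ for all $G$ and $P$.
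\end{definition}

A fractional DiRe committee exists exactly when some lottery over size-$k$ committees meets all constraints in expectation.

\subsection{Single-Crossing Sets}

Let $S_1,\dots,S_M$ be subsets of $X$. The \emph{sign} of a pair $(p,p')$ at time $t$ is $\mathbf 1[p\in S_t]-\mathbf 1[p'\in S_t]$. We call the sequence \emph{single-crossing} if, for every pair, the nonzero signs change at most once. This property survives deleting elements, deleting sets and repeating a set in place. The next lemma collects standard facts about pseudo-halfplanes (cf.~\cite{aba}).

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[(a)] $S_1,\dots,S_M$ is single-crossing if and only if there is a single-crossing sequence of rankings whose $t$-th member has $S_t$ as a prefix. Such rankings can be computed in polynomial time.
\item[(b)] In that case, $X$ can be ordered so that the dual sets $\{t:p\in S_t\}$, $p\in X$, are single-crossing.
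\item[(c)] In that case, if $|X|=n\ge2$, at most $n^2$ of the sets $S_t$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A prefix that contains $p$ but not $p'$ shows that $p\succ p'$. This gives one direction. For the other, let ranking $t$ sort lexicographically by membership in $S_t,S_{t-1},\dots,S_1,S_{t+1},\dots,S_M$, with a fixed tie-breaking order. Each pair then follows its latest nonzero sign up to time $t$, or its first nonzero sign if there has been none yet. So it changes order at most once.

(b) Order $X$ by the first of these rankings. If $p$ precedes $p'$, the pair $(p,p')$ never has a negative sign before a positive one. Suppose that a dual pair $(s,t)$ with $s<t$ is negative at $p$ and positive at a later $p'$. Then $(p,p')$ is negative at $s$ and positive at $t$, a contradiction.

(c) An allowable sequence starts with $n+1$ prefixes and each swap creates one more. We have $n+1+\binom n2\le n^2$.
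\end{proof}

\subsection{From Sets to Elections}

The model requires every $W_P$ to have exactly $k$ members. The next lemma removes this requirement.

\begin{lemma}\label{lem:pad}
Let $S_1,\dots,S_M\subseteq X$ be single-crossing, with integer quotas $q_t\le|X|$ and a budget $b\in[|X|]$. In polynomial time one can construct a cohesive single-crossing instance with $\mu=0$, $\pi=1$, $k=(M+1)|X|$ and $m\le4k$ such that:
\begin{enumerate}
\item[(a)] If some $x\in[0,1]^X$ has $x(X)=b$ and $x(S_t)\ge q_t$ for all $t$, there is a fractional DiRe committee. If $x$ is integral, there is a DiRe committee.
\item[(b)] If $|W|\le k+\Delta$ and $W$ has shortfall at most $\Delta$, then $|W\cap X|\le b+7\Delta$ and $|W\cap S_t|\ge q_t-7\Delta$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add three ordered sets $D,E,F$ of $k$ dummy candidates each. Write $D[j]$ for the first $j$ members of $D$, and likewise $E[j]$. Put $S_0=S_{M+1}=X$ and $q_0=q_{M+1}=b$. The winning committees are $F$, with bound $k-b$, followed by
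\[
D[d_t]\cup S_t\cup E[e_t]\quad\text{with bound } q_t,\qquad t=0,\dots,M+1 .
\]
Here $(d_0,e_0)=(k-|X|,0)$ and $(d_{M+1},e_{M+1})=(0,k-|X|)$. For $t\in[M]$ we keep the size equal to $k$ by lowering $d$ when $|S_t|>|S_{t-1}|$ and raising $e$ when $|S_t|<|S_{t-1}|$. The total change is at most $M|X|=k-|X|$. So $d_t$ is nonincreasing and $e_t$ is nondecreasing on the whole range.

If the membership of one element of a pair is monotone in time, the pair changes sign at most once. This covers the pairs that meet $F$. All other pairs have sign zero at the set $F$, and from then on the elements of $D\cup E$ are monotone. Pairs within $X$ keep their original nonzero signs. So the sequence is single-crossing. We discard the sets whose bound is not positive. For each remaining set, Lemma~\ref{lem:sets}(a) gives a voter, who forms a population.

For (a), add $k-b$ members of $F$ to $x$. For (b), the first constraint gives $|W\setminus F|\le b+2\Delta$. The constraint for $t=0$ gives $|W\cap(D\cup X)|\ge b-\Delta$, so $|W\cap E|\le3\Delta$. Likewise, $t=M+1$ gives $|W\cap D|\le3\Delta$. Hence $|W\cap S_t|\ge q_t-7\Delta$.
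\end{proof}

\section{Complexity and Inapproximability Results}

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Preferences & Shortfall in polynomial time & Assumption\\
\hline\hline
single-peaked & $0$ (Obs.~\ref{obs:sp}) & none\\
\hline
two-criteria & $k^{o(1)}$ (Cor.~\ref{cor:lines}) & $r$ points have $r^{1+o(1)}$ halving lines\\
\hline
single-crossing & $O(k^{1/8}\sqrt{\log k})$ (Thm.~\ref{thm:alg}) & none\\
 & not $O(1)$ (Thm.~\ref{thm:hard}) & $\mathrm P\ne\mathrm{NP}$\\
 & not $k^{1/200}$ (Thm.~\ref{thm:hard}) & $\mathrm{NP}\not\subseteq\mathrm{P/poly}$\\
\hline
\end{tabular}
\caption{Results for feasible cohesive instances with $\mu=0$.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} summarizes the computational results. This section proves the following two lower bounds. Both hold even if the committee may have extra seats.

\begin{theorem}\label{thm:gap}
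For infinitely many $k$ there is a cohesive single-crossing instance with $\mu=0$, $\pi=1$ and $m\le4k$ that has a fractional DiRe committee, while every set of at most $k+k^{1/57}$ candidates has shortfall greater than $k^{1/57}$.
\end{theorem}

\begin{theorem}\label{thm:hard}
For cohesive single-crossing instances with $\mu=0$ and $\pi=1$, consider the problem of distinguishing between these two cases:
\begin{itemize}
\item a DiRe committee exists;
\item every set of at most $k+\Delta$ candidates has shortfall greater than $\Delta$.
\end{itemize}
The problem is NP-hard for every constant $\Delta\ge0$. For $\Delta=k^{1/200}$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\subsection{Tractable Case}

\begin{observation}\label{obs:sp}
A cohesive single-peaked instance with $\mu=0$ has a DiRe committee whenever it has a fractional one. One that maximizes a given separable score can be found in polynomial time.
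\end{observation}

Indeed, $C$ and all the sets $W_P$ are intervals of the axis. The constraint matrix is therefore totally unimodular, and the linear program has integral vertices.

\subsection{Instances That Are Hard to Round}

Call $S_1,\dots,S_M\subseteq X$ \emph{regular} if all elements lie in the same number of sets. Define
\[
\|y\|=\frac1M\sum_{t=1}^M|y(S_t)|,\qquad
\rho=\max_{x\in[0,1]^X}\ \min_{z\in\{0,1\}^X}\|z-x\| .
\]
We call $\rho$ the \emph{rounding error} of the sequence. Note that $\rho\le|X|$. Regularity turns one-sided control into two-sided control on average.

\begin{observation}\label{obs:avg}
For a regular sequence and $e\ge0$, if $y(X)\le e$ and $y(S_t)\ge-e$ for all $t$, then $\|y\|\le3e$.
\end{observation}

Indeed, the mean of $y(S_t)$ is $y(X)$ times a number in $[0,1]$, and $|y(S_t)|\le y(S_t)+2e$.

We therefore want a regular single-crossing sequence with a large rounding error. We construct its dual, in which all sets have the same size. Theorem~\ref{thm:halving} alone does not suffice, because its swaps might be concentrated on a few elements. The next definition requires them to be spread out.

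\begin{definition}
A \textbf{tour} is a single-crossing sequence of sets of equal size. An \textbf{exchange} is a step of a tour in which exactly one element leaves and one enters. A \textbf{$(u,\phi)$-tour} on $r$ elements is a tour with at least $\phi ur$ marked exchanges, such that each element leaves in at most $u$ of them and enters in at most $u$ of them.
\end{definition}

Fix integers $u\ge2$ and $t\ge4$. Put $U=2ut$, $H=2U^2$ and $Q=\{0,\dots,U-1\}\times\{0,\dots,H-1\}$, so that $|Q|=16u^3t^3$. The \emph{$i$-key} of $(x,y)\in Q$ is $y-ix$.

\begin{lemma}\label{lem:blocks}
For $i\in[2u]$ and $o\in[u]$, the set $Q$ can be listed by nondecreasing $i$-key and cut into consecutive blocks of size $u$ so that at least a $1-1/t$ fraction of the blocks are good. A block is \emph{good} if its $i$-key is constant and its $x$-coordinates are $u$ consecutive integers, the smallest of which is congruent to $o$ modulo $u$.
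\end{lemma}

\begin{proof}
Each key from $0$ to $H-1-i(U-1)$ is attained exactly once for every $x$. There are $iU(U-1)/2$ points with a smaller key and equally many with a larger key. This number is a multiple of $u$, so these points fill whole blocks. They form at most a fraction $2uU/H=u/U$ of $Q$.

For each key in the range, the $x$-intervals $[o+lu,\,o+(l+1)u)$ with $0\le l\le U/u-2$ give good blocks. The remaining $u$ points form one more block. In total, at most a fraction $2u/U=1/t$ of the blocks are not good.
\end{proof}

\begin{lemma}\label{lem:blow}
Suppose that there is a $(u,\phi)$-tour on $r$ elements, and let $M=16u^3t^3r$. Then on $M$ elements there exist:
\begin{enumerate}
\item[(a)] an $\bigl(h(2u),(1-2/t)\phi\bigr)$-tour;
\item[(b)] a tour with $n$ distinguished steps, $\phi M/2\le n\le M$, such that each of them changes $2u$ elements, each element changes in at most $2u$ of them, and any two of them change at most two common elements.
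\end{enumerate}
\end{lemma}

\begin{proof}
Take an allowable sequence that starts from $1\succ\dots\succ2u$ and has $h(2u)$ swaps at level $u$. Its distinct top-$u$ sets form a tour $\Gamma$ from $[u]$ to $[2u]\setminus[u]$ with $h(2u)$ exchanges. In $\Gamma$, a pair $(p,p')$ with $p<p'$ never has a negative sign before a positive one. We call the elements of $[2u]$ \emph{roles}.

\emph{Construction.} Replace each element $a$ of the given tour by the \emph{bundle} $\{a\}\times Q$. Perform each unmarked step as a single step on whole bundles.

Consider a marked exchange in which $a$ leaves and $b$ enters. Suppose that it is the $i$-th marked exchange involving $a$, and the $o$-th in which $a$ leaves. Cut the bundle of $a$ into blocks by Lemma~\ref{lem:blocks} with these parameters. Do the same for $b$ with its own parameters, where $o$ now counts the marked exchanges in which $b$ enters.

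Perform the exchange in $|Q|/u$ \emph{rounds}. Each round removes the last remaining block of $a$ and adds the first missing block of $b$. A round is \emph{good} if both its blocks are good. In a good round, give the leaving block the roles $1,\dots,u$ and the entering block the roles $u+1,\dots,2u$, each by increasing $x$, and follow $\Gamma$. Perform every other round as a single step. All resulting sets have the same size.

\emph{Pairs from different bundles.} Let $p$ and $p'$ lie in the bundles of $a$ and $b$. During a marked exchange that involves at most one of $a,b$, one of $p,p'$ is constant. Any nonzero sign of $(p,p')$ then equals the sign of $(a,b)$ at one end of the exchange.

Now suppose that $a$ leaves and $b$ enters, so that $(a,b)$ passes from positive to negative. If $p$ and $p'$ move in different rounds, their sign is nonnegative up to the end of the earlier round and nonpositive afterwards. If they move in the same round, that round is a single step or a copy of $\Gamma$ in which $p$ has the smaller role. In each case the sign changes exactly once. Hence $(p,p')$ has no more sign changes than $(a,b)$.

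\emph{Pairs from the same bundle.} Let $p=(x,y)$ and $p'=(x',y')$ with $x\le x'$. Their sign is zero outside the marked exchanges of their bundle. Consider the $i$-th of these exchanges. If $p$ and $p'$ lie in different blocks, every nonzero sign favors the one in the earlier block. If they lie in the same block, the sign is zero unless the round is good. So if their $i$-keys differ, every nonzero sign favors the smaller key.

The key of $p$ minus the key of $p'$ is $y-y'+i(x'-x)$. If $x=x'$, this is a nonzero constant. Otherwise it strictly increases with $i$, so it vanishes for at most one $i$. For that $i$, no negative sign precedes a positive one: either the blocks differ, or the round is a single step, or $p$ has the smaller role. The signs are nonnegative while the key difference is negative, and nonpositive once it is positive. Hence the new sequence is a tour.

\emph{Part (a).} At least a $1-2/t$ fraction of the rounds of each marked exchange are good. There are between $\phi ur$ and $ur$ marked exchanges. So the number $n$ of good rounds satisfies $(1-2/t)\phi M\le n\le M$. Mark all $n\,h(2u)$ exchanges inside the copies of $\Gamma$.

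The position of $(x,y)$ in a good block is $((x-o)\bmod u)+1$. Each value of $o$ is used at most once for leaving and once for entering. So an element takes each role at most once. It therefore leaves in at most $h(2u)$ marked exchanges, and enters in at most $h(2u)$.

\emph{Part (b).} Delete the intermediate sets of every copy of $\Gamma$, and distinguish the good rounds. An element changes in one round of each of the at most $2u$ marked exchanges of its bundle. Rounds of the same exchange are disjoint. Two good blocks of one bundle from different exchanges lie on lines of different slopes, so they share at most one point. As a round involves two bundles, two good rounds share at most two elements.
\end{proof}

\begin{lemma}\label{lem:det}
If $\phi\ge1/8$, the tour in Lemma~\ref{lem:blow}(b) yields a regular single-crossing sequence of $M$ sets on $N\le M$ elements with rounding error $\Omega(\sqrt u)$.
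\end{lemma}

\begin{proof}
Let $A$ be the matrix with $M$ rows whose columns are the indicator vectors of the sets of the tour. Let $B$ be the $M\times n$ matrix of differences of consecutive columns at the distinguished steps, and let $K=B^{\mathsf T}B$. The diagonal entries of $K$ equal $2u$. The other entries have absolute value at most $2$, and in each row their absolute values sum to at most $4u^2$. Thus
\[
\operatorname{tr}K=2un,\qquad \operatorname{tr}K^2\le12u^2n .
\]
Let $N$ be the number of eigenvalues of $K$ that are at least $u$. They sum to at least $un$, so the Cauchy--Schwarz inequality gives $(un)^2\le12Nu^2n$. Hence $M\ge N\ge n/12\ge M/192$.

The $N$-th elementary symmetric function of the eigenvalues is at least $u^N$. By the Cauchy--Binet formula, it is the sum of the squares of the $N\times N$ minors of $B$, of which there are at most $4^M$. So some minor has absolute value at least $u^{N/2}2^{-M}$. Each column of $B$ is a difference of two columns of $A$. By multilinearity, $A$ has an $N\times N$ submatrix $A'$ with
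\[
|\det A'|\ge u^{N/2}2^{-M-N}.
\]

Let $X$ be the set of columns of $A'$, and regard all $M$ rows of $A$ as subsets of $X$. This sequence is regular because the sets of a tour have equal size. In a suitable order, it is single-crossing by Lemma~\ref{lem:sets}(b).

By the definition of $\rho$, the image of $[0,1]^X$ under $A'$ is covered by $2^N$ balls of $\ell_1$-radius $M\rho$. Comparing volumes gives
\[
|\det A'|\le2^N\frac{(2M\rho)^N}{N!}\le\Bigl(\frac{12M\rho}{N}\Bigr)^N .
\]
Since $M\le192N$, the two bounds imply $\rho=\Omega(\sqrt u)$.
\end{proof}

\begin{lemma}\label{lem:gadget}
For every $j\ge0$ there is a regular single-crossing sequence of $M_j$ sets on at most $M_j$ elements, with rounding error $\rho_j$, such that $M_j<M_{j+1}\le M_j^3$ and $\rho_j\to\infty$. For large $j$ we have $\rho_j\ge M_j^{1/28.3}$.
\end{lemma}

\begin{proof}
The sequence $\{1\},\{2\}$ is a $(2,1/4)$-tour. Put $u_0=2$, $u_{j+1}=h(2u_j)$ and $t_j=2^{j+3}$. Since $\sum_j2/t_j=1/2$, repeated use of Lemma~\ref{lem:blow}(a) gives a $(u_j,1/8)$-tour for every $j$. Lemmas~\ref{lem:blow}(b) and~\ref{lem:det} then give
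\[
M_j=2\prod_{i=0}^j16u_i^3t_i^3,\qquad \rho_j=\Omega(\sqrt{u_j}).
\]
From $2u_j-1\le u_{j+1}\le2u_j^2$ we get $u_j>2^j$ and $M_{j+1}\le M_j^3$.

By Theorem~\ref{thm:halving}, $u_{j+1}\ge u_j^{1.27}$ for large $j$. Hence $\sum_{i\le j}\log u_i\le\frac{1.27}{0.27}\log u_j+O(1)$, and $\sum_{i\le j}\log(16t_i^3)=O(j^2)=o(\log u_j)$. So $M_j\le u_j^{14.12}$ for large $j$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take the $j$-th sequence of Lemma~\ref{lem:gadget} and a point $x$ that attains $\rho_j$. Apply Lemma~\ref{lem:pad} with $b=\lceil x(X)\rceil$ and $q_t=\lfloor x(S_t)\rfloor$. Raising coordinates of $x$ until their sum is $b$ shows that a fractional DiRe committee exists.

Suppose that $|W|\le k+\Delta$ and $W$ has shortfall at most $\Delta$. Then $y=\mathbf 1_{W\cap X}-x$ satisfies the hypothesis of Observation~\ref{obs:avg} with $e=7\Delta+1$. Hence $\rho_j\le21\Delta+3$. As $M_j<k\le2M_j^2$ and $2\cdot28.3<57$, we get $\Delta>k^{1/57}$ for large $j$.
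\end{proof}

\subsection{Hardness Results}

We use the sequences of Lemma~\ref{lem:gadget} to force Boolean variables to be nearly integral. The first step makes the hard point constant on its support.

\begin{lemma}\label{lem:lambda}
Let $S_1,\dots,S_M\subseteq X$ have rounding error $\rho$. For every $\lambda\in[1/4,3/4]$ there is a set $X_\lambda\subseteq X$ such that $\|\mathbf 1_Z-\lambda\mathbf 1_{X_\lambda}\|\ge\rho/8$ for all $Z\subseteq X_\lambda$.
\end{lemma}

\begin{proof}
Let $\eta=\max_{Y\subseteq X}\min_{Z\subseteq Y}\|\mathbf 1_Z-\lambda\mathbf 1_Y\|$. Replacing $Z$ by $Y\setminus Z$ shows that $\eta$ is the same for $\lambda$ and $1-\lambda$, so assume $\lambda\ge1/2$. Every $x\in[0,1]^X$ can be written as $(1-\lambda)v+\lambda y$ with $v\in\{0,1\}^X$ and $y\in[0,1]^X$. Rounding $y$ moves $x$ by at most $\lambda\rho$, to a vector with entries in $\{0,\lambda,1-\lambda,1\}$. Rounding the entries $\lambda$ and then the entries $1-\lambda$ costs at most $2\eta$. Hence $\rho\le\frac34\rho+2\eta$.
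\end{proof}

The second step shows that single-crossing elections can simulate sums of constraints.

\begin{definition}
A \textbf{sum system} of width $N$ consists of disjoint \emph{modules} and a list of constraints. Each module has at most $2N$ elements, an integer budget between $1$ and its size, and a single-crossing sequence of subsets of size at most $N$. Each constraint has the form $z(T_1)+\dots+z(T_d)\ge q$ with an integer $0\le q\le dN$. Every \emph{term} $T_i$ is a set from the sequence of some module, and terms may repeat.

A \textbf{solution} is a $0/1$ vector $z$ that meets each budget exactly and satisfies all constraints. An \textbf{$e$-solution} is a $0/1$ vector that exceeds each budget by at most $e$ and violates each constraint with $d$ terms by at most $de$.
\end{definition}

\begin{lemma}\label{lem:sim}
Given a sum system of width $N$ with $\ell$ modules and terms in total, one can construct in polynomial time a cohesive single-crossing instance with $\mu=0$, $\pi=1$ and $k=O(\ell^2N)$ such that:
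\begin{enumerate}
\item[(a)] If the system has a solution, the instance has a DiRe committee.
\item[(b)] If some set of at most $k+\Delta$ candidates has shortfall at most $\Delta$, the system has a $100\Delta$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} For each occurrence of a term $T$, create three new sets $Y,Y',R$ of $N$ elements each. The set $Y\cup Y'$ is a \emph{copy module} with budget $N$. For each constraint, the union of its $d$ sets $R$ is a \emph{sum module} with budget $dN-q$. Call $(T,Y)$ and $(Y',R)$ \emph{links}.

List the modules as $X_1,X_2,\dots$, with budgets $b_1,b_2,\dots$. The original modules come first, then the copy modules, and then the sum modules. Order the copy modules so that the terms from each original module follow that module's sequence. Any two modules are joined by at most one link. Form the following sets, in this order:
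\begin{enumerate}
\item Each initial run of modules. Its quota is the sum of its budgets.
\item For each link $(J,J')$ with $J\subseteq X_i$ and $J'\subseteq X_j$, in lexicographic order of $(i,j)$, the set
\[
J\cup X_{i+1}\cup\dots\cup X_{j-1}\cup J'\quad\text{with quota}\quad N+b_{i+1}+\dots+b_{j-1}.
\]
\item Each final run of modules. Its quota is the sum of its budgets.
\end{enumerate}

We check that this sequence is single-crossing. Let $p\in X_a$ and $p'\in X_{a'}$ with $a<a'$. Their sign is nonnegative in the first part and nonpositive in the third. At a link $(i,j)$, a positive sign implies $i\le a$ and $j\le a'$, while a negative sign implies $i\ge a$ and $j\ge a'$. So the positive signs come first.

Two elements of the same module are separated only by links that end in that module. These links occur in increasing order of their other end. On an original module, their traces follow its own single-crossing sequence. On a new module, their traces are pairwise disjoint. In both cases the sign changes at most once.

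There are $O(\ell)$ sets on $O(\ell N)$ elements. Apply Lemma~\ref{lem:pad} with $b=\sum_ib_i$.

(a) Extend a solution so that $z(Y)=N-z(T)$, $z(Y')=z(T)$ and $z(R)\ge N-z(T)$. Each sum module can meet its budget exactly, because $\sum_i(N-z(T_i))\le dN-q\le dN$. All quotas are then met.

(b) Put $e=7\Delta$. Lemma~\ref{lem:pad} gives a $0/1$ vector $z$ of total at most $b+e$ that meets all quotas up to $e$. Subtracting an initial and a final run shows that every run of consecutive modules exceeds its budget by at most $3e$. So every link satisfies $z(J)+z(J')\ge N-4e$. For each term,
\[
z(T)\ge N-z(Y)-4e\ge z(Y')-7e\ge N-z(R)-11e .
\]
Summing over a constraint gives $\sum_iz(T_i)\ge q-3e-11de\ge q-98d\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from 3-SAT. Let $\varphi$ be a formula of length $s$. Take a sequence $S_1,\dots,S_M\subseteq X$ from Lemma~\ref{lem:gadget}, with $|X|=N$ and rounding error $\rho$. Let $\Lambda$ be the set of multiples of $1/N$ in $[1/4,3/4]$. We build a sum system of width $N$.
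\begin{itemize}
\item For each variable $v$ there is a module with budget $N$. It consists of two disjoint sets $L_v,L_{\neg v}$ of size $N$, which form its sequence.
\item For each variable $v$ and each $\lambda\in\Lambda$ there is a module $Y\cup\bar Y$ with budget $|Y|$. Here $Y$ is a new copy of the set $X_\lambda$ of Lemma~\ref{lem:lambda}, and $\bar Y$ is a new set of the same size. Its sequence is $Y_1,\dots,Y_M,\bar Y$, where $Y_t$ is the copy of $S_t\cap X_\lambda$. Reading coefficients as repeated terms, we impose
\begin{align}
N\,z(Y_t)+|Y_t|\,z(L_{\neg v})&\ge N|Y_t|\qquad(t\in[M]),\label{eq:low}\\
N\,z(\bar Y)+|Y|\,z(L_v)&\ge N|Y|.\label{eq:up}
\end{align}
\item For each clause with literals $a,b,c$ we impose $z(L_a)+z(L_b)+z(L_c)\ge N$.
\end{itemize}
There are $O(sM^3)$ modules and terms, so Lemma~\ref{lem:sim} gives an instance with $k=O(s^2M^7)$.

\begin{claim}
If $\varphi$ is satisfiable, the system has a solution. If the system has a $(\rho/100)$-solution, then $\varphi$ is satisfiable.
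\end{claim}

($\Rightarrow$) For a true variable $v$, select $L_v$ and all its sets $Y$. For a false variable $v$, select $L_{\neg v}$ and all its sets $\bar Y$. All budgets and constraints hold.

($\Leftarrow$) Let $z$ be an $e$-solution with $e=\rho/100\le N/100$. Put $\lambda_v=1-z(L_{\neg v})/N$. The budget of the variable's module gives $z(L_v)\le\lambda_vN+e$.

Suppose that $\lambda=\lambda_v$ lies in $[1/4,3/4]$. Then $\lambda\in\Lambda$, and we consider the module of $(v,\lambda)$. Constraints \eqref{eq:low} and \eqref{eq:up} have at most $2N$ terms. Dividing them by $N$ gives
\[
z(Y_t)\ge\lambda|Y_t|-2e,\qquad z(\bar Y)\ge(1-\lambda)|Y|-3e .
\]
The budget of this module now gives $z(Y)\le\lambda|Y|+4e$. Let $Z\subseteq X_\lambda$ correspond to the selected elements of $Y$. By Observation~\ref{obs:avg}, $\|\mathbf 1_Z-\lambda\mathbf 1_{X_\lambda}\|\le12e<\rho/8$. This contradicts Lemma~\ref{lem:lambda}.

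So every $\lambda_v$ is below $1/4$ or above $3/4$. Set $v$ to true in the second case and to false in the first. Each clause has a literal $a$ with $z(L_a)\ge N/3-e$. If $a=v$, then $\lambda_v\ge1/3-2/100>1/4$, so $v$ is true. If $a=\neg v$, then $\lambda_v\le2/3+1/100<3/4$, so $v$ is false. This proves the claim.

By Lemma~\ref{lem:sim}, the reduction is correct for every $\Delta\le\rho/10^4$. For constant $\Delta$, one fixed sequence suffices. This proves NP-hardness.

For the second assertion, take the first $j$ with $M_j\ge s^{100}$. For large $s$ we have $M_j\le s^{300}$ and $k=O(M_j^{7.02})$. Since $7.02\cdot28.3<200$, we also have $\rho_j/10^4\ge k^{1/200}$. The sequence and the sets $X_\lambda$ have polynomial size and depend only on $s$, so they can be given as advice. A polynomial-time algorithm would thus place 3-SAT in P/poly.
\end{proof}

Theorem~\ref{thm:halving} was used only for the last assertion of Lemma~\ref{lem:gadget}. Without it, $u_j>2^j$ still gives $\log M_j=O(\log^2u_j)$. Both lower bounds then hold with $\exp(\Omega(\sqrt{\log k}))$ in place of the powers of $k$.

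\section{Rounding Algorithm}

We now show that neither lower bound can be raised beyond the exponent $1/8$.

\begin{theorem}\label{thm:alg}
Fix a bound on the number of candidate groups. Given a cohesive single-crossing instance that has a DiRe committee, one can find in deterministic polynomial time a committee of size $k$ that satisfies all diversity constraints and has shortfall $O(k^{1/8}\sqrt{\log 2k})$. If $\mu=0$, it suffices that a fractional DiRe committee exists.
\end{theorem}

\subsection{Equally Popular Candidates}

We need Dey's bound~\cite{dey} for several levels at once, and for pseudolines. We include a proof along his lines for completeness.

\begin{lemma}\label{lem:band}
In an allowable sequence on $r$ elements, any $B$ levels contain $O(r^{4/3}B^{2/3})$ swaps in total.
\end{lemma}

\begin{proof}
Suppose that they contain $E\ge4r$ swaps, which form $D$ diamonds. Keep each element independently with probability $p=4r/E$. Theorem~\ref{thm:diamond} gives $p^2E-p^4D\le3pr$, so $D\ge E^3/(64r^2)$. It remains to show that $D\le B^2r^2$.

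Write $(a,b)$ for the swap in which $b$ overtakes $a$. For each chosen level $i$, place a token on each of the initial top $i$ elements. At a level-$i$ swap $(a,b)$, the level-$i$ token of $a$ passes to $b$. An element holds at most $B$ tokens at a time. Since each pair swaps once, the holder of a token is ranked above all its other past and future holders.

Consider a diamond in which $v=(a,b)$ precedes $w=(c,d)$. At $v$ we have $c\succ\{a,b\}\succ d$, and at $w$ we have $b\succ\{c,d\}\succ a$. Let $\sigma$ and $\tau$ be the tokens passed at $v$ and $w$. Just after $v$, the token $\tau$ is strictly above $\sigma$. Just before $w$, it is strictly below. Let $g$ be the first swap in between after which $\tau$ is not strictly above $\sigma$. Just before $g$, its upper element holds $\tau$ and its lower element holds $\sigma$. So there are at most $B^2r^2$ possible triples $(g,\sigma,\tau)$.

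We show that the triple determines the diamond. Let $v'=(a',b')$ and $w'=(c',d')$ be a diamond with the same triple. Then $v$ and $v'$ both precede $w$ and $w'$. Suppose that $v$ precedes $v'$. Then $a'$ is $b$ or a later holder of $\sigma$, so $a'\succeq b$ at $w$. Since $c'$ and $d'$ are holders of $\tau$, we get $a'\succ\{c',d'\}$ at $w$. However, $c'\succ a'\succ d'$ at $v'$, and $\{c',d'\}\succ a'$ at $w'$. Thus $w\ne w'$. If $w$ comes first, $a'$ swaps twice with $c'$. Otherwise $a'$ swaps twice with $d'$. Both are impossible, so by symmetry $v=v'$. Reversing time gives $w=w'$.
\end{proof}

Given a probability distribution on sets $S$, let $w(c)=\Pr[c\in S]$. Let $d(c,c')$ be the probability that $S$ contains exactly one of $c$ and $c'$.

\begin{lemma}\label{lem:close}
Consider any distribution on the sets of a single-crossing sequence on $n\ge2$ elements. If the values $w(c)$ differ by at most $1/n$, then two distinct elements satisfy $d(c,c')=O(n^{-3/4})$.
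\end{lemma}

\begin{proof}
Let $\varepsilon$ be the smallest distance, and assume $\varepsilon\ge10/n$. Merge equal sets, so that at most $n^2$ remain. Put $r=n^3$. Replace a set of probability $\nu$ by $\lfloor r\nu\rfloor$ copies, and add empty sets until there are $r$ sets.

The $n$ dual sets have sizes within $2n^2$ of each other, and their symmetric differences have size at least $\varepsilon r-n^2$. By Lemma~\ref{lem:sets}, they are prefixes in an allowable sequence on $r$ elements. Shorten these prefixes to the smallest size $j$ among them. In order of time, we obtain top-$j$ sets $T_1,\dots,T_n$ with
\[
|T_i\setminus T_{i+1}|\ge(\varepsilon r-5n^2)/2\ge\delta,\qquad\text{where }\delta=\varepsilon r/4 .
\]
Each of the $B=\lfloor\delta/2\rfloor+1$ levels $j,\dots,j+\lfloor\delta/2\rfloor$ therefore has at least $\delta/2$ swaps between $T_i$ and $T_{i+1}$. Lemma~\ref{lem:band} gives $(n-1)B\delta/2=O(r^{4/3}B^{2/3})$. As $B\ge\delta/2$, we get $n-1=O(\varepsilon^{-4/3})$.
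\end{proof}

\subsection{Description and Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The \emph{type} of a candidate is the set of groups that contain it. The number $g$ of types is bounded. Try all ways of giving each type an integer number of seats, and use linear programming to find a fractional DiRe committee $x$ with these totals. We only move weight within a type, so the size and the diversity constraints are preserved.

The algorithm works in phases. Suppose that a phase starts at $x^0$ with $n\ge8g$ fractional candidates. Let $\mathcal S$ be the family of traces of the sets $W_P$ on these candidates. By Lemma~\ref{lem:sets}(c), $|\mathcal S|\le n^2$. Put $\beta=\min(1,4k/n)$. For a parameter $\theta\in[1/n,1]$, let $\eta=\theta/\beta$ and
\[
\Phi(x)=\sum_{S\in\mathcal S}\exp\bigl(\eta\,(x^0(S)-x(S))\bigr).
\]
Normalizing the summands gives a distribution on $\mathcal S$, and hence current values $w$ and $d$. We repeat the following steps while more than $n/2$ candidates are fractional.
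\begin{enumerate}
\item Choose $\lceil n/(4g)\rceil$ fractional candidates of one type with $x_c\le\beta$. They exist because fewer than $n/4$ candidates have $x_c>\beta$.
\item If two of them satisfy $w(c)-w(c')>1/n$, move weight $\min\{1/(2n\eta),\,x_{c'},\,1-x_c\}$ from $c'$ to $c$.
\item Otherwise take the two that minimize $d(c,c')$, named so that $w(c)\ge w(c')$. Move weight $\min\{x_{c'},\,1-x_c\}$ from $c'$ to $c$.
\end{enumerate}
By Lemma~\ref{lem:close}, the distance in step 3 is at most some $\varepsilon_n\le1$ with $\varepsilon_n=O(n^{-3/4})$.

Every move has weight $a\le\beta$, so $\eta a\le1$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the move multiplies $\Phi$ by at most
\[
1-\eta a\,(w(c)-w(c'))+\eta^2a^2\,d(c,c').
\]
In step 2 this factor is at most $1$. It is at most $1-1/(4n^2)$ unless a coordinate becomes integral. In step 3 the factor is at most $1+\theta^2\varepsilon_n$, and a coordinate always becomes integral. Hence $\Phi\le n^2\exp(\theta^2n\varepsilon_n)$ throughout. Also $\Phi\ge\exp(-\eta k)$ and $\eta k\le\max(k,n)$, so the phase has polynomially many steps. Evaluating $w$ and $d$ to a sufficiently small inverse-polynomial error changes only the constants.

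By the bound on $\Phi$, no set loses more than $\beta(2\ln n/\theta+\theta n\varepsilon_n)$ in the phase. Run the phase for every power of two $\theta\in[1/n,1]$ and keep the best outcome. The loss is then
\begin{equation}\label{eq:loss}
O\Bigl(\min(1,k/n)\bigl(\log n+\sqrt{n\varepsilon_n\log n}\bigr)\Bigr),
\end{equation}
which is $O(\min(1,k/n)\,n^{1/8}\sqrt{\log n})$. The number $n$ at least halves from one phase to the next, and these bounds decay geometrically on both sides of $n=k$. So they sum to $O(k^{1/8}\sqrt{\log 2k})$. When fewer than $8g$ candidates are fractional, round them arbitrarily while keeping the total of each type. This loses fewer than $8g$ further seats.
\end{proof}

\subsection{Two-Criteria Elections}

In a \emph{two-criteria} election, each candidate has two scores $a_c,b_c$. Each voter ranks by $(1-t)a_c+tb_c$, without ties, for a personal weight $t\in[0,1]$. These elections are single-crossing, and they correspond to straight lines rather than pseudolines. According to~\cite{halving}, Gu has announced the bound assumed below.

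\begin{corollary}\label{cor:lines}
Assume that $r$ points in general position in the plane have at most $r^{1+o(1)}$ halving lines. Then on two-criteria instances, the algorithm of Theorem~\ref{thm:alg} has shortfall at most $k^{o(1)}$.
\end{corollary}

\begin{proof}
Represent $W_P$ by a point $(t,y)$, where $t$ is the weight of $P$ and $y$ is a threshold strictly between its $k$-th and $(k+1)$-st scores. Then $c\in W_P$ if and only if $y-(b_c-a_c)t<a_c$. In the proof of Lemma~\ref{lem:close}, represent the $r$ copies by generic perturbations of these points, and the empty sets by points with large $y$. The dual sets are then prefixes in the allowable sequence of a planar point set.

Adding at most $r$ distant points turns any level into the middle level, so each level has at most $r^{1+o(1)}$ swaps. Thus $(n-1)\delta\le r^{1+o(1)}$, and we may take $\varepsilon_n=n^{-1+o(1)}$. Summing \eqref{eq:loss} gives $k^{o(1)}$.
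\end{proof}

\section{Conclusion and Future Work}

\paragraph{Conclusion:} Whether structure across cohesive populations helps depends on which side of the election is ordered. Without diversity constraints, an axis of candidates makes representation constraints exactly solvable. An order of the voters does not: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best exponent of the shortfall attainable in polynomial time lies between $1/200$ and $1/8$. Measured against fractional committees, and with no complexity assumption, it lies between $1/57$ and $1/8$.

\paragraph{Future Work:} The exponents do not match, and we have not optimized the lower ones. It is open whether the polynomial hardness holds under $\mathrm P\ne\mathrm{NP}$ alone. An efficient construction of our sequences and of the sets $X_\lambda$ would suffice. It is also open whether the exponent $1/8$ can be kept when the committee must have an optimal score, or when the number of candidate groups is unbounded.

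\end{document}
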